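\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\re}{{\mathbb R}}
\newcommand{\co}{{\mathbb C}}
\newcommand{\z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\one}{{\bf 1}}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}}
\newcommand{\subsect}[1]{\medskip\begin{center}{\bf #1}\end{center}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{Lyapunov multinorms of dimension-free degree\\ for systems with bounded switching intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

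\begin{document}
\maketitle

\begin{abstract}
We consider linear switching systems with $n$ modes of norm at most~$L$ whose switching intervals have lengths in $[m,M]$, where $0<m<M<\infty$. Protasov and Kamalov proved that such a system, if stable, has a Lyapunov multinorm, and that its Lyapunov exponent can be approximated by a finite algorithm. We make both results quantitative. For every even~$p$, a multinorm given by polynomials of degree~$p$ estimates the Lyapunov exponent with error at most $\frac1{pm}\ln\bigl(100\,n(1+pLm)\bigr)$, in any dimension. If $n\ge5$, $M\ge2m$, and $Lm$ exceeds an absolute constant, then this dimension-free bound is optimal up to an absolute factor. For rational data, with $n,L,m,M$ and the precision fixed, we compute the exponent, the multinorm, and an almost extremal periodic switching law in polynomial time.
\end{abstract}

\sect{1. Introduction}

In many applications of switching systems the time between two switches cannot be arbitrary. The case when it is bounded below by a dwell time has a large literature, see~\cite{CGPS,Lib,MP}. Protasov and Kamalov~\cite{PK} developed a stability theory for the case when it is also bounded above. They studied the equation
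\begin{equation}\label{eq.sys}
\dot x(t)\ =\ A(t)\,x(t),\qquad x(t)\in\re^d,\qquad A(t)\in\cA=\{A_1,\dots,A_n\},
\end{equation}
in which $n\ge2$ and the switching law $A(\cdot)$ is piecewise constant, with all intervals of constancy of length between $m$ and~$M$. This is the {\em restricted system} $S=\{\cA,m,M\}$. Except in Section~5, we assume that $0<m<M<\infty$. The system is asymptotically stable exactly when its Lyapunov exponent $\sigma(S)$ is negative.

Three results of~\cite{PK} are our starting point. First, a stable restricted system has a {\em Lyapunov multinorm}: a collection of norms, one per mode, that decreases from each switching point to the next. Second, periodic laws approach the growth rate $\sigma(S)$. Third, these facts lead to an algorithm for approximating~$\sigma(S)$ that always terminates. It replaces $[m,M]$ by a grid with step~$\tau$ and builds a polytope multinorm~$P$. The discretization error is about $\tau^2\max_j\|A_j^2\|_P/(8m)$, so it becomes known only when $P$ has been found. Neither the complexity of the multinorm nor the running time is estimated.

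Later Della Rossa~\cite{DR} proved converse Lyapunov theorems for nonlinear restricted systems and derived sufficient conditions of stability from quadratic functions. Mejstrik and Protasov~\cite{MP} obtained a quadratic discretization estimate for $M=\infty$, which is again a posteriori. A priori bounds for the step size are known for unrestricted systems~\cite{PrJ}; they involve the spectra of the modes or the dimension.

More is known for {\em finite} families in discrete time. There, polynomials of degree $p$ give the joint spectral radius of $n$ matrices up to the factor $n^{1/p}$ in every dimension~\cite{BN,PJ,P97}. This says nothing about~(\ref{eq.sys}) directly, because each mode produces a continuum of matrices~$e^{tA_j}$. For infinite families with an invariant cone, Ogura and Martin~\cite{OM} proved a limit formula as $p\to\infty$, without a rate. In general one cannot bound the degree of a Lyapunov function without a stability margin~\cite{AJ,MBC}.

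Let $L>0$ be such that
$$
\|A_j\|\ \le\ L,\qquad j=1,\dots,n,
$$
in the operator norm induced by some norm on~$\re^d$. For even $p\ge2$, put
\begin{equation}\label{eq.nu}
\nu_p\ =\ \frac{\ln\bigl(100\,(n-1)(1+pLm)\bigr)}{pm}\,.
\end{equation}
We prove that every restricted system has an explicit multinorm, given by polynomials of degree~$p$, that estimates $\sigma(S)$ with error at most~$\nu_p$ (Theorem~\ref{th.1}). This error is known in advance and depends neither on $d$ nor on~$M$. If $n\ge5$, $M\ge2m$, and $Lm$ is large enough, then no bound valid in all dimensions is better by more than an absolute factor (Theorem~\ref{th.2}). For fixed parameters in this range, the degree needed for the stability margin $\varepsilon$ is therefore of the exact order $\varepsilon^{-1}\ln\varepsilon^{-1}$. Finally, finite termination is replaced by a running time that is polynomial in the dimension and in the input length, once $n,L,m,M$ and the precision are fixed (Theorem~\ref{th.3}). To our knowledge, no such bounds were available for restricted systems.

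Like the works on finite families, we replace a maximum by an $L_p$-mean; see~\cite{Bar} for this idea in another setting. The new step is to average over {\em complex} lengths of the switching intervals. A mean over a thin ellipse controls every value on the segment inside it, and Hardy's convexity argument bounds the price of leaving the real axis. The lower bound uses two classical random constructions: coin weighing in the manner of Erd\H os and R\'enyi~\cite{ER}, and the Salem--Zygmund choice of signs~\cite{Ka}.

Section~2 introduces random switching laws. The main theorems are stated in Section~3 and the algorithm in Section~4. Section~5 treats $M=\infty$. The longer proofs are collected in Section~6, and three auxiliary lemmas are proved in the Appendix.

\sect{2. Multinorms and random switching laws}

A {\em word} of length $K$ is a sequence $(j_1,t_1),\dots,(j_K,t_K)$ with $t_s\in[m,M]$ and $j_{s+1}\ne j_s$. Its duration and its product are
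$$
T=t_1+\dots+t_K,\qquad \Pi=e^{t_KA_{j_K}}\cdots e^{t_1A_{j_1}}.
$$
The Lyapunov exponent $\sigma=\sigma(S)$ is the infimum of those $\alpha$ for which $e^{-\alpha T}\|\Pi\|$ is bounded over all words. A word is {\em periodizable} if $j_1\ne j_K$. Its {\em growth rate} $T^{-1}\ln\rho(\Pi)$, where $\rho$ is the spectral radius, is then at most~$\sigma$.

We write $|x|$ for the Euclidean norm on $\co^d$. The given norm is extended to $\co^d$ by $\|x\|=\max_\varphi\|{\rm Re}\,(e^{\ii\varphi}x)\|$, which preserves the bounds $\|A_j\|\le L$.

\begin{defi}
A multinorm is a collection $f=(f_1,\dots,f_n)$ of norms on~$\re^d$. It has rate $\alpha$ if
$$
f_j(e^{tA_j}x)\ \le\ e^{\alpha t}f_i(x)\qquad\mbox{for all}\quad i\ne j,\quad t\in[m,M],\quad x\in\re^d .
$$
It has degree $p$ if all $f_j^{\,p}$ are homogeneous polynomials of degree~$p$.
\end{defi}
A multinorm of rate $\alpha$ proves that $\sigma\le\alpha$. The Lyapunov multinorms of~\cite{PK} are, by compactness, those that have a negative rate. Replacing all $A_j$ by $A_j-\beta I$ lowers $\sigma$ and all rates by~$\beta$.

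We now put a probability measure on words. Split $[m,M]$ into $N=\lceil (M-m)/m\rceil$ consecutive segments $\Delta_1,\dots,\Delta_N$ of equal length~$\ell$, with midpoints~$c_k$. Then $\ell\le m$, and $\ell\ge m/2$ if $N\ge2$. Consequently,
\begin{equation}\label{eq.pieces}
\frac\ell2\le\frac{c_k}3,\qquad c_k\le\frac{3t}2,\qquad k\le\frac{2t}m-1\qquad\mbox{for }\ t\in\Delta_k .
\end{equation}
Set $w_k=2^{-k}$ for $k<N$, $\,w_N=2^{1-N}$, and
$$
z_k(\theta)\ =\ c_k+\frac\ell2\,\cos\theta .
$$
Throughout, $\int\ldots d\theta$ denotes the mean over a period in each variable. Let $\mu$ be the distribution of $z_k(\theta)$, where $k$ is chosen with probability $w_k$ and $\theta$ is uniform. A {\em random word starting from} $j_0=i$ is obtained by choosing each $j_s$ uniformly among the indices different from $j_{s-1}$, and each $t_s$ independently with distribution~$\mu$. Denote the expectation by $\E_i$ and put
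$$
E_K(\alpha)=\max_i\ \E_i\,\|e^{-\alpha T}\Pi\|^p,\qquad
\lambda(\alpha)=\limsup_{K\to\infty}E_K(\alpha)^{1/K},
$$
where $K$ is the length of the word.

The $n$-tuples of real homogeneous polynomials of degree $p$ on $\re^d$ form a space of dimension
$$
D\ =\ n\binom{d+p-1}{p}\ \le\ n\,\min\bigl\{d^{\,p},\,(p+1)^{d-1}\bigr\}.
$$
On this space consider the linear operator
$$
(\Phi_\alpha g)_i(x)\ =\ \frac1{n-1}\sum_{j\ne i}\int_m^M g_j\bigl(e^{t(A_j-\alpha I)}x\bigr)\,d\mu(t).
$$
Operators of this kind are standard in the theory of mean stability~\cite{OM,OP}, and so is the next fact.

\begin{prop}\label{p.1}
We have $\lambda(\alpha)=\rho(\Phi_\alpha)$ and
\begin{equation}\label{eq.mono}
e^{-pM\delta}\lambda(\alpha)\ \le\ \lambda(\alpha+\delta)\ \le\ e^{-pm\delta}\lambda(\alpha),\qquad\delta\ge0 .
\end{equation}
The equation $\lambda(\alpha)=1$ has a unique root $\sigma_p$, and $-L\le\sigma_p\le\sigma\le L$.
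\end{prop}
{\tt Proof.} By induction, $(\Phi_\alpha^Kg)_i(x)=\E_i\,g_{j_K}(e^{-\alpha T}\Pi x)$. Hence $\|\Phi_\alpha^K\|\le CE_K(\alpha)$, with $C$ independent of~$K$. Taking all $g_j(x)=|x|^p$ and letting $x$ run over a basis gives the reverse estimate. Thus $\lambda(\alpha)=\rho(\Phi_\alpha)$. Inequality~(\ref{eq.mono}) follows from $Km\le T\le KM$. Since $e^{-LT}\le\|\Pi\|\le e^{LT}$, we have $\lambda(-L)\ge1$ and $\sigma\le L$. Finally, $\lambda(\alpha)\le1$ for all $\alpha>\sigma$. \eop

\sect{3. Polynomial Lyapunov multinorms}

\subsect{3.1. The dimension-free estimate}

The number $\sigma_p$ describes the growth of random trajectories, while $\sigma$ describes the worst one. The following theorem says that they are close in every dimension. Irreducibility is not assumed.

\begin{theorem}\label{th.1}
Let $S=\{\cA,m,M\}$, where $0<m<M<\infty$ and $\|A_j\|\le L$. Let $p\ge2$ be even and $\nu_p$ be given by~(\ref{eq.nu}). Then:

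\smallskip
\noindent{\bf a)} $\ \sigma_p\le\sigma(S)\le\sigma_p+\nu_p$;

\smallskip
\noindent{\bf b)} $S$ has a multinorm of degree $p$ and of rate $\sigma_p+\nu_p$;

\smallskip
\noindent{\bf c)} some periodizable word of length at most $D\lceil\ln4D\rceil$ has growth rate at least $\sigma_p-\frac1{pm}$.
\end{theorem}
The proof is given in Section~6.

\begin{cor}\label{c.1}
If $\varepsilon>0$ and an even number $p$ satisfies
\begin{equation}\label{eq.p}
p\ \ge\ \frac2{m\varepsilon}\,\ln\Bigl(100\,n\Bigl(1+\frac L\varepsilon\Bigr)\Bigr),
\end{equation}
then $\nu_p\le\varepsilon$. In particular, if $\sigma(S)<-\varepsilon$, then $S$ has a Lyapunov multinorm of degree~$p$.
\end{cor}
{\tt Proof.} Put $u=pm\varepsilon>1$. Then $pm\,\nu_p\le\ln\bigl(100n(1+L/\varepsilon)\bigr)+\ln u\le\frac u2+\frac u2$. \eop

The multinorm is found from one linear system. Put
$$
q=\frac p2,\qquad y=\frac1{1+7pLm}\,.
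$$
Consider $n$-tuples of polynomials on $\co^d$ that are homogeneous of degree $q$ in $x$ and of degree $q$ in~$\bar x$. They form a space of dimension at most~$D^2$. On it define
$$
(\Psi_\alpha F)_i(x)\ =\ \frac1{n-1}\sum_{j\ne i}\sum_k w_k\,e^{-c_k/m}\int F_j\bigl(e^{z_k(\theta+\ii y)(A_j-\alpha I)}x\bigr)\,d\theta .
$$
Here the time $z_k(\theta+\ii y)$ runs over an ellipse around~$\Delta_k$.

\begin{prop}\label{p.2}
Let $|\alpha|\le L$ and $\lambda(\alpha)\le1$. Then $\rho(\Psi_\alpha)\le e^{-1/7}$. If $F$ solves the equation
\begin{equation}\label{eq.F}
F_i(x)\ =\ |x|^p+(\Psi_\alpha F)_i(x),\qquad i=1,\dots,n,
\end{equation}
then the restrictions of $F_i^{1/p}$ to $\re^d$ form a multinorm of degree $p$ and of rate $\alpha+\nu_p$.
\end{prop}

\subsect{3.2. Can the estimate be improved?}

The order $\frac{\ln p}p$ in part a) is attained already on the line.

\begin{ex}
{\em Let $d=1$, $A_1=1$, $A_2=-2$, and $[m,M]=[1,2]$. Then $\sigma=0$. In terms of the Bessel function $I_0$, we have $\lambda(0)^2=e^{-3p/2}I_0(p/2)I_0(p)\sim(\sqrt2\,\pi p)^{-1}$. By~(\ref{eq.mono}), the difference $\sigma-\sigma_p$ is of order $\frac{\ln p}p$.}
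\end{ex}
In this example only the averaging is at fault, since there is a quadratic multinorm of rate zero. In high dimensions no choice of polynomials avoids the loss.

\begin{theorem}\label{th.2}
There are absolute constants $c,L_0>0$ with the following property. Let $n\ge5$, $M\ge2m>0$, $Lm\ge L_0$, and let $p\ge2$ be even. Then there exists a system $\{\cA,m,M\}$ with $n$ modes such that $\|A_j\|\le L$ in a suitable operator norm, $\sigma=0$, and every multinorm of degree at most $p$ has rate at least~$c\,\nu_p$.
\end{theorem}
The proof is in Section~6. The dimension of this system grows polynomially in $npLm$; we claim no optimality in a fixed dimension.

\begin{cor}
Fix $n,L,m,M$ as in Theorem~\ref{th.2}. Let $p(\varepsilon)$ be the least number such that every system with these parameters and with $\sigma<-\varepsilon$, in any dimension, has a Lyapunov multinorm of degree at most $p(\varepsilon)$. Then $p(\varepsilon)\asymp\varepsilon^{-1}\ln\varepsilon^{-1}$ as $\varepsilon\to0$.
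\end{cor}
{\tt Proof.} The upper bound is Corollary~\ref{c.1}. For the lower one, take the largest even $p$ with $c\,\nu_p\ge3\varepsilon$ and subtract $2\varepsilon I$ from the matrices of Theorem~\ref{th.2}. \eop

\sect{4. Computing the Lyapunov exponent in polynomial time}

In this section the entries of $A_j$ and the numbers $m,M,\varepsilon$ are rational, and $L$ is a given rational bound for the operator norms of $A_j$ in $\ell_1$, $\ell_2$, or~$\ell_\infty$.

\medskip
\noindent{\bf Algorithm 1.}

\smallskip
\noindent{\bf Initialization.} Choose an even $p$ that satisfies~(\ref{eq.p}) with $\varepsilon/2$ in place of $\varepsilon$ and exceeds that bound by at most~$3$.

\smallskip
\noindent{\bf Step 1. The exponent.} By bisection in the equation $\rho(\Phi_\alpha)=1$, find rational $\alpha_\pm\in[-L,L]$ such that $\alpha_-\le\sigma_p\le\alpha_+\le\alpha_-+\frac1{pm}$. Put $\beta_-=\alpha_--\frac1{pm}$ and $\beta_+=\alpha_++\frac\varepsilon2$.

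\smallskip
\noindent{\bf Step 2. The multinorm.} Solve~(\ref{eq.F}) with $\alpha=\alpha_+$.

\smallskip
\noindent{\bf Step 3. The periodic law.} Find a power of $\Phi_{\alpha_-}$ whose trace is not too small. Write this trace as an expectation over random words, and fix the letters one at a time by the method of conditional expectations, as described in Section~6.3.

\begin{theorem}\label{th.3}
For rational data with $0<m<M<\infty$, Algorithm~1 returns numbers $\beta_-\le\sigma(S)\le\beta_+$ such that $\beta_+-\beta_-\le\varepsilon$. It also returns a periodizable word of growth rate at least $\beta_-$ and, with any prescribed absolute error $2^{-b}$, the coefficients of a multinorm of degree $p$ and of rate~$\beta_+$. The number of bit operations is polynomial in the input length and in $b,\ p,\ D,\ LM,\ M/m$.
\end{theorem}

\begin{remark}
{\em Fix $n,L,m,M$. The bounds for $D$ show that the running time is polynomial in $d$ for fixed $\varepsilon$, and polynomial in $1/\varepsilon$ for fixed~$d$. These are worst-case guarantees. We have not compared the algorithm numerically with that of~\cite{PK}.}
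\end{remark}

\sect{5. How much does the upper bound matter?}

We now allow $M=\infty$, so that words may have any finite lengths $t_s\ge m$. For Hurwitz modes, a condition under which the upper bound does not affect stability is given in~\cite[Section~8]{PK}. The following estimate holds for arbitrary modes.

\begin{prop}\label{p.3}
If $0<m<M<\infty$ and $\|A_j\|\le L$, then
$$
0\ \le\ \sigma\{\cA,m,\infty\}-\sigma\{\cA,m,M\}\ \le\ 6L\sqrt{m/M}\,.
$$
\end{prop}
{\tt Proof.} The left inequality is clear. Both exponents lie in $[-L,L]$, so we may assume that $M\ge5m$. After a shift, $\sigma\{\cA,m,M\}=0$ and $\|A_j\|\le2L$.

Take a word of $\{\cA,m,\infty\}$ with duration $T$ and product~$\Pi$. Cut each interval of length $t>M$ into $\lceil t/M\rceil$ equal parts. Between adjacent parts insert another mode for the complex time $m(1+v^2)$. There are at most $T/M$ insertions. The new product $\Pi(v)$ is an entire function, and $\Pi(\ii)=\Pi$.

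Put $R=\sqrt{M/m-1}\ge2$. For $|v|\le R$, we have $\|\Pi(v)\|\le e^{4LT}$. For real $v\in[-R,R]$, the new word belongs to $\{\cA,m,M\}$ and lasts at most~$2T$. Hence $\|\Pi(v)\|\le C_\eta e^{2\eta T}$ there, for every $\eta>0$ and some $C_\eta\ge1$. In the upper half-disc, the harmonic function $\omega(v)=\frac2\pi\arg\frac{R+v}{R-v}$ equals $0$ on the diameter and $1$ on the arc. Since $\ln\|\Pi(v)\|$ is subharmonic,
$$
\ln\|\Pi\|\ \le\ \ln C_\eta+2\eta T+4LT\,\omega(\ii).
$$
It remains to note that $4\,\omega(\ii)\le\frac{16}{\pi R}\le6\sqrt{m/M}$. \eop

\begin{cor}
Let $S=\{\cA,m,\infty\}$, where $m>0$. For every even $p$, this system has a multinorm of degree $p$ and of rate $\sigma(S)+\nu_p$. For rational data as in Section~4, with $n,L,m,\varepsilon$ fixed, $\sigma(S)$ can be found within $\varepsilon$ in polynomial time.
\end{cor}
{\tt Proof.} Define $\mu$ with $\ell=m$ and $w_k=2^{-k}$ for all $k\ge1$. Then~(\ref{eq.pieces}) holds. For small $\eta>0$, we have $E_K(\sigma)\le C_\eta\bigl(\int e^{p\eta t}d\mu\bigr)^K<\infty$, and so $\lambda(\sigma)\le1$. The proof of Proposition~\ref{p.2} now applies with $\alpha=\sigma$, without changes. For the second claim, run Algorithm~1 with precision $\varepsilon/2$ and with $M=m(2+144L^2/\varepsilon^2)$, and use Proposition~\ref{p.3}. \eop

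\sect{6. Proofs of the main theorems}

\subsect{6.1. Proofs of Proposition~\ref{p.2} and Theorem~\ref{th.1}}

A {\em route} from $i$ is a sequence $\omega=\bigl((j_1,k_1),\dots,(j_K,k_K)\bigr)$ with $j_s\ne j_{s-1}$ and $j_0=i$. It records the modes and the segments $\Delta_{k_s}$ used by a word. Put
$$
w_\omega=\prod_s\frac{w_{k_s}}{n-1}\,,\qquad T_\omega=\sum_s c_{k_s},
$$
and, for $x\in\co^d$ and real $h$,
$$
J_\omega(h,x)\ =\ \int\Bigl|\,e^{z_{k_K}(\theta_K+\ii h)A_{j_K}}\cdots e^{z_{k_1}(\theta_1+\ii h)A_{j_1}}x\,\Bigr|^p\,d\theta .
$$

\begin{lemma}\label{l.1}
If $\|A_j\|\le2L$ for all $j$, then
$$
J_\omega(h,x)\ \le\ C\,e^{6pLhT_\omega}J_\omega(0,x),\qquad 0\le h\le1,
$$
where $C$ does not depend on $\omega$, $h$, or $x$.
\end{lemma}
{\tt Proof.} The $q$th tensor power of $e^{z_{k_K}(\theta_K)A_{j_K}}\cdots e^{z_{k_1}(\theta_1)A_{j_1}}x$ is an entire function of $\theta\in\co^K$, periodic in each variable. Let $V_s$, $s\in\z^K$, be its Fourier coefficients. By Parseval's identity,
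$$
J_\omega(h,x)\ =\ \sum_s|V_s|^2\,e^{-2h(s_1+\dots+s_K)} .
$$
H\"older's inequality now gives
\begin{equation}\label{eq.hardy}
J_\omega(h,x)\ \le\ J_\omega(0,x)^{1-h}\,J_\omega(1,x)^h .
\end{equation}
By~(\ref{eq.pieces}), for real $\theta$ we have $|z_k(\theta)|\le\frac43c_k$ and $|z_k(\theta+\ii)|\le c_k+\frac\ell2\cosh1\le\frac53c_k$. Moreover, $e^{-2L|z|}\|x\|\le\|e^{zA_j}x\|\le e^{2L|z|}\|x\|$. The norms $\|\cdot\|$ and $|\cdot|$ are equivalent, so for some $C_1\ge1$,
$$
J_\omega(1,x)\le C_1e^{\frac{10}3pLT_\omega}\|x\|^p,\qquad
J_\omega(0,x)\ge C_1^{-1}e^{-\frac83pLT_\omega}\|x\|^p .
$$
Thus $J_\omega(1,x)\le C_1^2e^{6pLT_\omega}J_\omega(0,x)$, and we substitute this into~(\ref{eq.hardy}). \eop

The constant $C$ may depend on the dimension. It occurs only once per route, however long, and therefore does not affect the rates.

\medskip
{\tt Proof of Proposition~\ref{p.2}.} After a shift, $\alpha=0$ and $\|A_j\|\le2L$. Write $\Psi=\Psi_0$ and $e=(|x|^p,\dots,|x|^p)$.

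\smallskip
{\em Convergence.} Summing over the routes of length $K$ from $i$, we have
$$
(\Psi^Ke)_i(x)=\sum_\omega w_\omega\,e^{-T_\omega/m}J_\omega(y,x),\qquad
\E_i|\Pi x|^p=\sum_\omega w_\omega J_\omega(0,x).
$$
Since $6pLy\le\frac6{7m}$ and $T_\omega\ge Km$, Lemma~\ref{l.1} yields
$$
(\Psi^Ke)_i(x)\ \le\ C'\,e^{-K/7}E_K(0)\,|x|^p .
$$
Every tuple in the domain of $\Psi$ is bounded in modulus by a multiple of $e$, and $\Psi$ is defined by nonnegative weights. Hence $\rho(\Psi)\le e^{-1/7}$, and the solution of~(\ref{eq.F}) is $F=\sum_{K\ge0}\Psi^Ke$.

Thus $F_i^{1/p}$ is the $L_p$-norm of a family of seminorms that includes $|x|$, so it is a norm. On $\re^d$ the function $F_i$ is a real homogeneous polynomial of degree~$p$. Each term of the series is a positive semidefinite Hermitian form in $x^{\otimes q}$. These vectors span the space of symmetric tensors, so the forms are summable on that space. Therefore $F_i(x)=|B_i\,x^{\otimes q}|^2$ for some linear operator~$B_i$.

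\smallskip
{\em From the ellipse to the segment.} Fix $j,k,x$, and put $W(\theta)=B_j\bigl(e^{z_k(\theta)A_j}x\bigr)^{\otimes q}$. This function is entire, periodic, and even. Its Fourier coefficients satisfy $W_{-s}=W_s$, and so
$$
\int F_j\bigl(e^{z_k(\theta+\ii y)A_j}x\bigr)\,d\theta\ =\ \sum_{s\in\z}|W_s|^2\cosh2ys .
$$
Every $t\in\Delta_k$ equals $z_k(\theta)$ for some real~$\theta$. By the Cauchy--Schwarz inequality,
$$
F_j(e^{tA_j}x)\ \le\ \Bigl(\sum_s|W_s|\Bigr)^2\ \le\ \Bigl(\sum_s\frac1{\cosh2ys}\Bigr)\int F_j\bigl(e^{z_k(\theta+\ii y)A_j}x\bigr)\,d\theta .
$$
Comparison with an integral shows that the first factor on the right is at most $1+\frac\pi{2y}\le\Gamma$, where $\Gamma=11(1+pLm)$.

\smallskip
{\em The rate.} Let $i\ne j$. All terms on the right of~(\ref{eq.F}) are nonnegative. Keep only the one with the indices $j,k$. Using $w_k\ge2^{-k}$ and~(\ref{eq.pieces}), we get, for $t\in\Delta_k$,
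$$
F_j(e^{tA_j}x)\ \le\ \Gamma(n-1)\,2^ke^{c_k/m}F_i(x)\ \le\ \frac{\Gamma(n-1)}2\,\bigl(4e^{3/2}\bigr)^{t/m}F_i(x).
$$
Here $t/m\ge1$, $\ \Gamma(n-1)/2\ge1$, and $22\,e^{3/2}<100$. Hence the coefficient of $F_i(x)$ is at most $\bigl(100(n-1)(1+pLm)\bigr)^{t/m}=e^{p\nu_pt}$. \eop

For periodic laws we need a known consequence of Newton's identities, cf.~\cite[Lemma~10]{Br}. Its proof is recalled in the Appendix.

\begin{lemma}\label{l.2}
If $X$ is a $D\times D$ matrix and $\rho(X)\ge1$, then $|\tr X^s|>2^{-s}$ for some $s\in\{1,\dots,D\}$.
\end{lemma}

{\tt Proof of Theorem~\ref{th.1}.} Proposition~\ref{p.2} with $\alpha=\sigma_p$ gives~b). Together with Proposition~\ref{p.1}, this implies~a).

We prove c) with any $\alpha\le\sigma_p$ in place of~$\sigma_p$. For such $\alpha$, we have $\rho(\Phi_\alpha)\ge1$. Put $K_0=\lceil\ln4D\rceil$. By Lemma~\ref{l.2}, there is $s\le D$ such that $|\tr\Phi_\alpha^K|>2^{-s}$ for $K=K_0s$.

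Let $\cS(X)$ be the operator $g\mapsto g\circ X$ on homogeneous polynomials of degree~$p$. Its eigenvalues are products of $p$ eigenvalues of~$X$, so $|\tr\cS(X)|\le\frac Dn\,\rho(X)^p$. For a word of length $K$ starting from $i$, put $\chi_i=\tr\cS(e^{-\alpha T}\Pi)$ if $j_K=i$, and $\chi_i=0$ otherwise. Summing the traces of the diagonal blocks, we obtain
\begin{equation}\label{eq.trace}
\Bigl|\,\sum_{i=1}^n\E_i\,\chi_i\,\Bigr|\ =\ |\tr\Phi_\alpha^K|\ >\ 2^{-s}.
\end{equation}
In particular, for some $i$ and some word,
\begin{equation}\label{eq.good}
|\chi_i|\ \ge\ 2^{-s-1}/n .
\end{equation}
Any word satisfying~(\ref{eq.good}) is periodizable, since $j_1\ne i=j_K$. Furthermore,
$$
\rho(e^{-\alpha T}\Pi)^p\ \ge\ 2^{-s-1}/D\ \ge\ (4D)^{-s}\ \ge\ e^{-K}\ \ge\ e^{-T/m},
$$
so its growth rate is at least $\alpha-\frac1{pm}$. \eop

\subsect{6.2. Proof of Theorem~\ref{th.2}}

We construct two orbits of a torus on which every polynomial of degree at most $p$ has the same mean. The switching system will force any multinorm of small rate to be much larger on one orbit than on the other. The next two lemmas are proved in the Appendix. We write $(\zeta,x)=\sum_a\zeta_ax_a$ and $\one=(1,\dots,1)$.

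\begin{lemma}\label{l.3}
Let $p,H$ be positive integers, $Z=2pH$, and $K=16p$. There are vectors $\xi_a\in\z^K$, $1\le a\le Z^3$, with entries of modulus at most $H$, such that $\sum_an_a\xi_a\ne0$ for all integers $n_a$ with $0<\sum_a|n_a|\le p$.
\end{lemma}

\begin{lemma}\label{l.4}
Let the integer $Z$ exceed a suitable absolute constant. Let $\Lambda_1,\dots,\Lambda_v$, where $v\le8Z$, be diagonal matrices of size $Z^3$ with integer entries of modulus at most~$Z$. Then there is $\zeta\in\{\pm1\}^{Z^3}$ such that $|(\zeta,U\one)|\le Z^{5/2}$ for all $U=\exp\bigl(2\pi\ii\sum_ls_l\Lambda_l\bigr)$, $s\in\re^v$.
\end{lemma}

Rescaling the time, we assume that $m=1$. Put
$$
r=n-4,\qquad H=r\lfloor L/7\rfloor,\qquad Z=2pH,\qquad K=16p .
$$
If $L_0\ge56$, then $Z\ge npL/20$. We choose $L_0\ge160$ so large that $Z\ge8^4$ and Lemma~\ref{l.4} applies.

\smallskip
{\em The space.} Take the vectors $\xi_a$ from Lemma~\ref{l.3}. For $1\le k\le K$, let $\Xi_k$ be the diagonal matrix on $X=\co^{Z^3}$ formed by their $k$th coordinates. For $0\le b<r$, let $\Xi_{k,b}$ be the matrix $b\,\Xi_k$ with its entries reduced modulo $r$ to $\{0,\dots,r-1\}$. Thus $\Xi_{k,0}=0$. Finally, put $\Xi_{k,r}=\Xi_k$.

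Apply Lemma~\ref{l.4} to the $Kr\le8Z$ matrices $\Xi_{k,b}$ with $1\le b\le r$. Let $\cG$ be the group of the corresponding matrices $U$, and let $\zeta$ be the vector of signs. Define
$$
\|x\|_X=\max_{U\in\cG}|(\zeta,Ux)|,\qquad Px=Z^{-5/2}(\zeta,x)\,\one .
$$
The vectors $\xi_a$ are distinct, so $\|\cdot\|_X$ is a norm, by linear independence of characters. In this norm all elements of $\cG$ are isometries, and $\|P\|\le1$. Bernstein's inequality for the trigonometric polynomial $s\mapsto(\zeta,Ue^{\ii s\Xi_{k,b}}x)$ gives $\|\Xi_{k,b}\|\le H$.

Let $Y=X^K$ with the norm $\max_k\|x_k\|_X$, the places being numbered modulo~$K$. Let $J_1$ and $J_2$ permute the places by $k\mapsto-k$ and $k\mapsto1-k$. These are isometric involutions, and $J_2J_1$ is the shift $k\mapsto k+1$. The state space is $\re^2\otimes Y=Y\times Y$, regarded as a real space, with the norm $\max_\varphi\|y_1\cos\varphi+y_2\sin\varphi\|_Y$. In this norm $\|B\otimes C\|\le\|B\|_2\,\|C\|$, where $\|\cdot\|_2$ is the spectral norm.

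\smallskip
{\em The modes.} Let
$$
G=\begin{pmatrix}-5&2\sinh5\\0&-5\end{pmatrix}.
$$
Then $\|e^{tG}\|_2=e^{-5t}\bigl(t\sinh5+\sqrt{1+t^2\sinh^25}\,\bigr)$. Hence
\begin{equation}\label{eq.G}
\|e^G\|_2=1,\qquad \|e^{tG}\|_2\le te^{-5(t-1)}\le e^{-4(t-1)}\quad\mbox{for }t\ge1 .
\end{equation}
Fix a unit vector $u\in\re^2$ with $e^{G^{\top}}e^Gu=u$. The $r+4=n$ modes are
\begin{align*}
C_b&=I\otimes\tfrac{2\pi\ii}r\,{\rm diag}\,(\Xi_{1,b},\dots,\Xi_{K,b}),\qquad b=0,\dots,r,\\
R&=I\otimes{\rm diag}\,(P-I,\dots,P-I),\\
W_1&=G\otimes I+I\otimes\tfrac{\pi\ii}2(I-J_1),\qquad
W_2=G^{\top}\otimes I+I\otimes\tfrac{\pi\ii}2(I-J_2).
\end{align*}
We have $\|C_b\|\le2\pi H/r\le L$, $\ \|R\|\le2$, and $\|W_l\|\le5+2\sinh5+\pi<160$. So all the norms are at most~$L$.

The operators $e^{tC_b}$ are isometries, and $\|e^{tR}\|\le1$ for $t\ge0$. Since $\exp\bigl(\frac{\pi\ii}2(I-J_l)\bigr)=J_l$, inequality~(\ref{eq.G}) gives $\|e^{tW_l}\|\le e^{(\pi-4)(t-1)}\le1$ for $t\ge1$. Thus $\sigma\le0$ for every~$M$. Alternating $C_0$ and $C_r$ shows that $\sigma=0$.

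\smallskip
{\em What a multinorm must satisfy.} Suppose a multinorm has degree $p'\le p$ and rate~$\varepsilon$. Necessarily $\varepsilon\ge0$. Let $f$ be its component for the mode $C_0=0$. For $x\in X$, let $[x]_k$ be the tensor product of $u$ with the element of $Y$ that has $x$ at the place $k$ and zeros elsewhere. Put $\phi(x)=f([x]_1)$. This is a norm on the real space $X$, and $\phi^{p'}$ is a polynomial of degree~$p'$. Normalize it by $\phi(\one)=1$.

Given $0\le b<r$ and $t\in[1,2]$, apply successively the modes $C_b,\ C_r,\ W_1,\ W_2,\ C_0$ for the times $1,\,t,\,1,\,1,\,1$, omitting the first one if $b=0$. This word may follow $C_0$ and lasts at most~$6$. It maps
$$
[x]_k\quad\mbox{to}\quad\Bigl[\exp\Bigl(2\pi\ii\,\frac{b+t}r\,\Xi_k\Bigr)x\Bigr]_{k+1}.
$$
The number $(b+t)/r$ takes all values modulo~$1$. So $K$ such words in a row map $[x]_1$ to $[U(s)x]_1$, where $U(s)=\exp\bigl(2\pi\ii\sum_ks_k\Xi_k\bigr)$ and $s\in\re^K$ is arbitrary. Therefore
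\begin{equation}\label{eq.U}
\phi(U(s)x)\ \le\ \gamma\,\phi(x),\qquad\mbox{where }\ \gamma=e^{6K\varepsilon}.
\end{equation}
Applying $R$ and $C_0$, each for the time $1$, gives $\phi(e^{P-I}x)\le e^{2\varepsilon}\phi(x)$. We have $P^2=\kappa P$ with $\kappa=Z^{-5/2}(\zeta,\one)\in[-1,1]$. Hence $e^P=I+\beta P$, where $\beta=\int_0^1e^{\kappa t}dt\ge\frac12$. By the triangle inequality,
\begin{equation}\label{eq.P}
\phi(Px)\ \le\ 2\,(1+e^{1+2\varepsilon})\,\phi(x)\ \le\ 8\gamma\,\phi(x).
\end{equation}

{\em The two orbits.} Note that $PU(-s)U(s)\zeta=P\zeta=\sqrt Z\,\one$. From~(\ref{eq.U}) and~(\ref{eq.P}) we obtain, for all~$s$,
$$
\phi(U(s)\one)\ \le\ \gamma,\qquad\phi(U(s)\zeta)\ \ge\ \frac{\sqrt Z}{8\gamma^2}\,.
$$
On the other hand, $\phi^{p'}$ is a linear combination of monomials $\prod_ax_a^{k_a}\bar x_a^{\,l_a}$ of degree at most~$p$. On either orbit, the mean of such a monomial over $s\in[0,1]^K$ vanishes unless $\sum_a(k_a-l_a)\xi_a=0$. By Lemma~\ref{l.3}, this equality forces $k_a=l_a$ for all~$a$, and then the monomial equals $1$ on both orbits. So $\phi^{p'}$ has the same mean on the two orbits, and hence $8\gamma^3\ge\sqrt Z$.

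Since $Z\ge8^4$, we conclude that $18K\varepsilon\ge\frac14\ln Z$, that is, $\varepsilon\ge\frac{\ln Z}{1152\,p}$. Finally, $100\,n(1+pL)\le4000Z\le Z^2$, so $\nu_p\le\frac{2\ln Z}p$. The theorem follows with $c=1/2304$. \eop

\subsect{6.3. Proof of Theorem~\ref{th.3}}

We have $\nu_p\le\varepsilon/2$ and $\frac1{pm}\le\nu_p/4$. Hence $\beta_+-\beta_-\le\varepsilon$, and Theorem~\ref{th.1} gives $\beta_-\le\sigma\le\beta_+$. By Proposition~\ref{p.2}, the multinorm of Step~2 has rate~$\beta_+$. It remains to implement the steps. Below, {\em poly} denotes a quantity bounded by a polynomial in the parameters listed in the theorem.

\smallskip
{\em The matrices.} In the monomial basis, each column of $\cS(X)$ is obtained by multiplying $p$ linear forms. Its entries are at most $(d\max|X_{ab}|)^p$ in modulus. Thus each entry of $\Phi_\alpha$, $|\alpha|\le L$, is a sum of $N$ means of periodic entire functions of $\theta$, bounded by $2^{\rm poly}$ for $|{\rm Im}\,\theta|\le1$. The same is true for $\Psi_\alpha$, where the conjugate factor is continued analytically by using $z_k(\theta-\ii y)$.

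The Fourier coefficients of such a function decay as $2^{\rm poly}e^{-|s|}$. Its mean therefore differs from its average over $Q$ equispaced nodes by at most $2^{\rm poly}e^{-Q}$. Matrix exponentials at the nodes are evaluated by Taylor series. So polynomially many digits of $\Phi_\alpha$ and $\Psi_\alpha$ are found in polynomial time.

\smallskip
{\em Step 1.} The Hausdorff distance between the spectra of two $D\times D$ matrices $X,Y$ is at most $(\|X\|_2+\|Y\|_2)^{1-1/D}\|X-Y\|_2^{1/D}$, see~\cite[Chapter~VIII]{Bh}. The roots of a rational polynomial can be approximated in polynomial time~\cite{Pan}. Hence we can compute $\lambda(\alpha)$ with error at most $\frac1{20}$. If this does not determine the sign of $\lambda(\alpha)-1$, then $|\alpha-\sigma_p|\le\frac1{2pm}$ by~(\ref{eq.mono}), and the bisection may stop.

\smallskip
{\em Step 2.} Since $\rho(\Psi_{\alpha_+})\le e^{-1/7}$, we have $|\det(I-\Psi_{\alpha_+})|\ge(1-e^{-1/7})^{D^2}$. By Cramer's rule, the inverse of this matrix has norm at most $2^{\rm poly}$. Polynomially many digits of $\Psi_{\alpha_+}$ thus suffice to solve~(\ref{eq.F}) with the required accuracy.

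\smallskip
{\em Step 3.} Take $\alpha=\alpha_-$. By~(\ref{eq.trace}), computing the diagonal blocks of $\Phi_\alpha^{K_0s}$ for $s\le D$, we find $s$, $i$, and a sign such that $\pm\E_i\chi_i\ge\frac34\,2^{-s}/n$. Put $K=K_0s$.

Let $h_l$ be the conditional expectation of $\pm\chi_i$ given the first $l$ letters. Up to the sign, it is the trace of the product of $l$ matrices $\cS(e^{t(A_j-\alpha I)})$ and one block of $\Phi_\alpha^{K-l}$. As $K$ is polynomial, $h_l$ is computable to polynomially many digits. The number $h_{l-1}$ is a weighted mean of $h_l$ over $j_l$ and $t_l=z_k(\theta)$. As a function of $\theta$, the quantity $h_l$ is again entire, periodic, and bounded by $2^{\rm poly}$ in the strip. So $h_{l-1}$ equals, up to an error $2^{-\rm poly}$ of our choice, a convex combination of the values of $h_l$ at polynomially many letters with rational $t_l\in[m,M]$.

Comparing these values, we choose the $l$th letter so that $h_l\ge h_{l-1}-2^{-s}/(4nK)$. After $K$ steps we have a word satisfying~(\ref{eq.good}). As shown in Section~6.1, it is periodizable and its growth rate is at least~$\beta_-$. \eop

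\sect{Appendix}

{\tt Proof of Lemma~\ref{l.2}.} Suppose $|\tr X^s|\le2^{-s}$ for all $s\le D$. Let $\sum_{s=0}^Da_sz^{D-s}$, with $a_0=1$, be the characteristic polynomial. Newton's identities $sa_s=-\sum_{l=1}^sa_{s-l}\,\tr X^l$ give $|a_s|\le2^{-s}$ by induction. Hence $\sum_{s\ge1}|a_s|<1$, and there is no root with $|z|\ge1$. \eop

{\tt Proof of Lemma~\ref{l.3}.} Choose all the entries independently and uniformly from $\{\pm1,\dots,\pm H\}$. Fix coefficients $n_a$, exactly $s$ of which are nonzero, $1\le s\le p$. There are at most $(2pZ^3)^s\le Z^{4s}$ such choices.

A given coordinate of $\sum n_a\xi_a$ vanishes with probability at most $\frac1{2H}$, as one sees by conditioning on all its terms but one. This probability is also at most $s^{-1/2}$. Indeed, condition on the moduli of the entries and use Erd\H os's theorem~\cite{E}: a sum of $s$ nonzero real numbers with independent uniform signs takes any given value with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le s^{-1/2}$.

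Put $\eta=\max\{\ln2H,\frac12\ln s\}\ge\ln2$. The whole vector vanishes with probability at most $e^{-16p\eta}$, while
$$
s\ln Z\ =\ s\ln2H+s\ln s+s\ln\frac ps\ \le\ p\eta+2p\eta+\frac pe\ \le\ 3.6\,p\eta .
$$
So a relation with $s$ nonzero coefficients exists with probability at most $e^{-1.6p\eta}\le2^{-p}$. The sum over $s$ is at most $p\,2^{-p}<1$. \eop

{\tt Proof of Lemma~\ref{l.4}.} Choose the signs independently and uniformly. For a fixed $U$, Hoeffding's inequality, applied to the real and imaginary parts, shows that $|(\zeta,U\one)|>\frac12Z^{5/2}$ with probability at most $4e^{-Z^2/16}$. The grid with step $Z^{-6}$ in $[0,1)^v$ has at most $Z^{48Z}$ points. For large $Z$ we have $4Z^{48Z}e^{-Z^2/16}<1$, so some $\zeta$ satisfies $|(\zeta,U\one)|\le\frac12Z^{5/2}$ on the whole grid. The function is $1$-periodic in each $s_l$. Rounding $s$ to the grid changes its value by at most $Z^3\cdot2\pi\cdot8Z\cdot Z\cdot Z^{-6}\le1$. \eop

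\end{document}
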